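\documentclass[a4paper,conference]{IEEEtran}
\usepackage{amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\by}{\mathbf{y}}

\begin{document}
\sloppy

\title{A Short Proof of the Source Coding Theorem with in-Block Memory
and Causally Controllable Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In source coding with a side information ``vending machine'', the
decoder pays for actions that shape what it observes. Simeone
determined the rate-distortion-cost function when the alphabets are
finite, the source and the vending machine have in-block memory, and
the actions and estimates depend causally on the side information.
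This paper gives a short, self-contained proof of that
characterization, in which one likelihood ratio serves both
directions. The code is built by a greedy rule and analyzed with the
weak law of large numbers, and the converse rests on one application
of Jensen's inequality. The proof uses no random codebook, typicality
lemma, entropy chain rule or earlier coding theorem. Memoryless and
feedforward models are discussed as special cases.
\end{abstract}

\section{Introduction and System Model}

An encoder describes a source $X^n$ by a message $W$ of $R$ bits per
symbol. At each time $i$, the decoder takes a costly action $A_i$,
observes a side information sample $Y_i$ that the action affects, and
outputs an estimate $\hat X_i$. The optimal trade-off between rate,
distortion and cost was found for memoryless models by Permuter and
Weissman \cite[Sec.~II.E]{PW}, building on the action-free case in
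\cite{WE}. Simeone \cite[Prop.~1]{Sim} extended it to in-block memory
(iBM), a notion that Kramer \cite{Kra} introduced for channels.

The proof in \cite{Sim} is the only one that we know for general iBM.
Its direct part draws codetrees at random and invokes strong
typicality, the covering lemma and the typical average lemma
\cite{EK}. Its converse, like that in \cite{PW}, is a chain of entropy
relations that uses a Markov condition on the past side information
and a time-sharing variable.

Here we prove the same finite-alphabet result directly from the
definition of mutual information. For a code with $M$ messages, there
are two ideas.
\begin{itemize}
\item \emph{Achievability}: Keep adding codewords as long as one of
them covers new source probability at least $1/M$. This stops within
$M$ steps, and the stopping condition itself bounds what is left
uncovered.
\item \emph{Converse}: For each fixed message, a product of likelihood
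ratios has mean one, however the decoder adapts. The product selected
by the encoder therefore has mean at most $M$.
\end{itemize}

The contribution is the proof, and its devices have a history.
Codetrees are strategies in the sense of Shannon \cite{Sha}. Their use
in this problem, including the averaging of per-block subtrees, is
from \cite{Sim}. Absorbing an unobserved variable into the distortion
metric is standard in indirect source coding \cite{Wit}. Maximal codes
go back to Feinstein \cite{Fei}, and greedily chosen distortion balls
appear, e.g., in \cite{SYM}. The closest precedent for our direct part
is the proof of the ordinary rate-distortion theorem in
\cite[Ch.~7]{CK}, which uses a maximal code for the backward channel.
Our stopping rule makes the size bound immediate, so that no channel
coding result is needed. Our converse follows Kelly's view of
information as a gambling gain \cite{Kel}, and it is related to the
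likelihood-ratio converses in \cite{Kon} and, with feedforward, in
\cite{VP}.

\emph{Notation}: We write $[1,M]=\{1,\dots,M\}$ and
$x^i=(x_1,\dots,x_i)$. Bold letters refer to one block of $L$ symbols.
Thus $\bx=x^L$, the $k$th source block is $\bX_k$, and
$\bX^m=(\bX_1,\dots,\bX_m)$. A distribution and its $m$-fold product
have the same name. Inequalities between pairs, and the addition of a
scalar to a pair, are componentwise. Logarithms are in base 2.

\subsection{System Model}

The model is that of \cite{Sim}. Time is split into $m$ blocks of
fixed length $L$, and $n=mL$. The source, action, side information and
estimate alphabets are finite and may vary with the position in a
block. The variables $Z_1,\dots,Z_m$ are independent copies of a
variable $Z$ with an arbitrary alphabet. All maps are measurable.
\begin{itemize}
\item The \emph{source} blocks are $\bX_k=f(Z_k)$. Their distribution
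is $P$, and $\mathcal X$ is the set of blocks with $P(\bx)>0$.
\item The \emph{encoder} sends $W=h(\bX^m)\in[1,M]$, where
$M=\lfloor 2^{nR}\rfloor$ and $R\ge0$.
\item The \emph{side information} at position $t$ of block $k$, that
is, at time $i=(k-1)L+t$, is
\begin{equation}
Y_i=g_t(A_{(k-1)L+1},\dots,A_i,Z_k).\label{eq:Y}
\end{equation}
\item The \emph{decoder} selects actions and estimates as
\begin{equation}
A_i=v_i(W,Y^{i-1}),\qquad \hat X_i=u_i(W,Y^i).\label{eq:dec}
\end{equation}
\end{itemize}

The maps $f$ and $g_t$ are given, and a code is a choice of $h$, $v_i$
and $u_i$. For bounded non-negative block metrics $d$ and $\gamma$,
the distortion-cost pair of a code is
\begin{equation}
\Delta=\frac1n\sum_{k=1}^m
\Big(E[d(\bX_k,\hat{\bX}_k)],\;E[\gamma(\bA_k,\bX_k)]\Big).
\end{equation}
A triple $(R,D,\Gamma)$ is achievable if, for every $\epsilon>0$, rate-$R$
codes with $\Delta\le(D,\Gamma)+\epsilon$ exist for all sufficiently
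large $m$. The infimum of such $R$ is the rate-distortion-cost
function $R(D,\Gamma)$. An infimum or minimum over the empty set is
$+\infty$.

\section{Main Results}

We first eliminate the side information from the problem, and then
state and prove the characterization.

\subsection{Equivalent Formulation}\label{sec:equiv}

A \emph{codetree} $\bj$, written $\bj^{L+1}$ in \cite{Sim}, is a plan
for one block. It consists of maps $y^{t-1}\mapsto a_t$ and
$y^t\mapsto\hat x_t$ for $t\in[1,L]$. The set $\mathcal J$ of
codetrees is finite. Following $\bj$ in a block with $Z=z$ determines
$\ba$, $\by$ and $\hat{\bx}$ through (\ref{eq:Y}). We define the pairs
\begin{align}
\ell(z,\bj)&=\tfrac1L\big(d(f(z),\hat{\bx}),\;\gamma(\ba,f(z))\big),\\
c(\bx,\bj)&=E[\ell(Z,\bj)\mid f(Z)=\bx].
\end{align}

Take any code, and run its decoder on a fixed message $w$, whatever
the source may be. Substituting $w$ and the side information of the
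first $k-1$ blocks into (\ref{eq:dec}) leaves a codetree for block
$k$, which we call $\bJ_k(w)$. This run has so far involved only
$Z_1,\dots,Z_{k-1}$, and hence
\begin{equation}
\bJ_k(w)\text{ is a function of }Z^{k-1}\text{ for each fixed }w.
\label{eq:past}
\end{equation}
The codetree actually followed is $\bJ_k=\bJ_k(W)$.

If all $Z_s$ with $s\ne k$ are held fixed, then by (\ref{eq:past})
$\bJ_k$ depends on $Z_k$ only through $W$, and so only through
$\bX_k$. Since $Z_k$ is independent of the fixed variables,
conditioning on them and on $\bX_k$ gives
$E[\ell(Z_k,\bJ_k)]=E[c(\bX_k,\bJ_k)]$. Every code therefore satisfies
\begin{equation}
\Delta=\frac1m\sum_{k=1}^m E[c(\bX_k,\bJ_k)].\label{eq:Delta}
\end{equation}
Facts (\ref{eq:past}) and (\ref{eq:Delta}) are all that we need to
know about actions and side information.

\subsection{Rate-Distortion-Cost Function}

Let $\mathcal Q$ be the set of distributions $Q(\bx,\bj)$ on
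$\mathcal X\times\mathcal J$ whose first marginal is $P$, and let
$I(Q)$ be the mutual information $I(\bX;\bJ)$ under $Q$. The set
$\mathcal Q$ is compact, and $I(Q)$ and $E_Q[c]$ are continuous on it.

\begin{prop}[Simeone {\cite[Prop.~1]{Sim}}]\label{prop:main}
For the finite-alphabet model above and all $D$ and $\Gamma$,
\begin{equation}
R(D,\Gamma)=\frac1L\,
\min_{Q\in\mathcal Q:\;E_Q[c]\le(D,\Gamma)} I(Q).\label{eq:main}
\end{equation}
\end{prop}

\begin{rem}
To recover the form given in \cite{Sim}, let $P(\by\|\ba|\bx)$ be the
probability, given $f(Z)=\bx$, that $g_t(a^t,Z)=y_t$ for all $t$. A
codetree produces $\by$ exactly when this event holds for the actions
that it prescribes along $\by$. Hence $E_Q[c]$ is the pair
$\frac1L(E[d],E[\gamma])$ under the distribution
\[
P(\bx)\,Q(\bj|\bx)\,1(\ba,\hat{\bx}|\bj,\by)\,P(\by\|\ba|\bx),
\]
where the indicator states that $\bj$ prescribes $(\ba,\hat{\bx})$
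along $\by$. Thus (\ref{eq:main}) is \cite[eqs.~(16)--(19)]{Sim}. The
last factor is written in \cite[eq.~(8)]{Sim} as
$\prod_tP(y_t|a^t,\bx)$, which is its form when the samples in a block
are conditionally independent. The proof holds with or without this
property.
\end{rem}

\begin{IEEEproof}[Proof of Proposition \ref{prop:main}]
For $Q\in\mathcal Q$, define the likelihood ratio
$r(\bx,\bj)=Q(\bx|\bj)/P(\bx)$, with $r(\bx,\bj)=1$ if $Q(\bj)=0$.
Then $Q(\bx,\bj)=r(\bx,\bj)P(\bx)Q(\bj)$, and
\begin{equation}
I(Q)=E_Q[\log r],\quad
\sum_{\bx}P(\bx)\,r(\bx,\bj)=1\ \text{ for all }\bj.\label{eq:r}
\end{equation}

For achievability, fix $Q$ with $E_Q[c]\le(D,\Gamma)$, numbers $R$ and
$\theta$ with $I(Q)<\theta<LR$, and $\epsilon>0$. Say that a word
$\bj^m\in\mathcal J^m$ \emph{covers} $\bx^m$ if
\[
\frac1m\sum_{k=1}^m c(\bx_k,\bj_k)\le(D,\Gamma)+\frac\epsilon2,
\]
and let $\mathcal B(\bj^m)$ be the set of sequences that it covers.

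\emph{Code}: Start with an empty list and $\mathcal U=\mathcal X^m$.
While some word satisfies $P(\mathcal U\cap\mathcal B(\bj^m))\ge1/M$,
append it to the list and remove $\mathcal B(\bj^m)$ from
$\mathcal U$. Each step lowers $P(\mathcal U)$ by at least $1/M$, so
the procedure stops with at most $M$ words. At that point
\begin{equation}
P(\mathcal U\cap\mathcal B(\bj^m))<1/M
\quad\text{for every }\bj^m\in\mathcal J^m.\label{eq:stop}
\end{equation}
Fill the list up to $M$ words arbitrarily. The encoder sends the index
of a word that covers $\bX^m$, or the index 1 if there is none. In
block $k$, the decoder follows the $k$th codetree of the indexed word.
By (\ref{eq:Delta}),
\[
\Delta\le(D,\Gamma)+\epsilon/2+c_{\max}P(\mathcal U),
\]
where $c_{\max}$ bounds both components of $c$. It remains to show
that $P(\mathcal U)\to0$ as $m\to\infty$.

\emph{Analysis}: Let $\mathcal G$ be the set of pairs $(\bx^m,\bj^m)$
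such that $\bj^m$ covers $\bx^m$ and
$\prod_k r(\bx_k,\bj_k)\le2^{m\theta}$. The weak law of large numbers,
applied to $c$ and $\log r$ under $Q$, gives $Q(\mathcal G^c)\to0$. On
$\mathcal G$ we have
$Q(\bx^m,\bj^m)\le2^{m\theta}P(\bx^m)Q(\bj^m)$. Since
$P(\mathcal U)=Q(\mathcal U\times\mathcal J^m)$, it follows that
\begin{align}
P(\mathcal U)
&\le Q(\mathcal G^c)+2^{m\theta}\sum_{\bj^m}Q(\bj^m)\,
P(\mathcal U\cap\mathcal B(\bj^m))\nonumber\\
&\le Q(\mathcal G^c)+2^{m\theta}/M,\label{eq:cover}
\end{align}
where the last step is (\ref{eq:stop}). This tends to zero because
$M=\lfloor2^{mLR}\rfloor$ and $\theta<LR$. So every $R>I(Q)/L$ is
achievable. The converse is proved in Appendix~\ref{app:conv}.
\end{IEEEproof}

\begin{rem}
The construction of the code does not involve $Q$, which enters only
in the analysis. Also, the decoder never uses side information from
earlier blocks. This recovers the observation in \cite{Sim} that
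adaptation across blocks does not lower $R(D,\Gamma)$.
\end{rem}

\section{Special Cases}

This section relates the argument to earlier results. None of it is
needed for Proposition~\ref{prop:main}. The alphabets remain finite.

\subsection{Memoryless Source ($L=1$)}

A codetree is now an action together with a map $y\mapsto\hat x$. The
formula in \cite[Sec.~II.E]{PW} minimizes $I(X;U,A)$ over an auxiliary
variable $U$, an action $A$ and an estimator $\hat x(U,Y)$. It agrees
with (\ref{eq:main}). In one direction, take $U=\bJ$. In the other,
the codetree $\bJ=(A,\hat x(U,\cdot))$ is a function of $(U,A)$ with
the same distortion and cost. Without actions and side information, a
codetree is just an estimate, and (\ref{eq:main}) is Shannon's
rate-distortion theorem.

\subsection{Feedforward Across Blocks}

Feedforward does not improve the rate-distortion function of a
memoryless source \cite{WM,VP}. The counterpart for iBM requires no
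further work.

\begin{cor}
Formula (\ref{eq:main}) still holds if the decoder is told $Z^{k-1}$
at the start of each block $k$.
\end{cor}
\begin{IEEEproof}
The decoder may ignore this information, so achievability is
unaffected. Property (\ref{eq:past}) remains true, and with it
(\ref{eq:Delta}) and the argument of Appendix~\ref{app:conv}.
\end{IEEEproof}

\subsection{Block-Feedforward Model}

Suppose that there are no actions and that, within each block, $Y_1$
is constant and $Y_t=X_{t-1}$ for $t\ge2$. Define the directed
information
\[
I(\hat X^L\to X^L)=H(X^L)-\sum_{t=1}^LH(X_t|X^{t-1},\hat X^t).
\]
In \cite{Sim}, the direct part of the next result relies on a separate
coding argument from \cite{VP,NP}. We instead substitute the codetree
distribution of those papers into (\ref{eq:main}).

\begin{cor}[{\cite[Cor.~2]{Sim}}]
With block-feedforward, the rate-distortion function is
$\frac1L\min I(\hat X^L\to X^L)$, where the minimum is over all
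$p(\bx,\hat{\bx})$ with first marginal $P$ and $E[d]\le LD$.
\end{cor}
\begin{IEEEproof}
Under any $Q\in\mathcal Q$, the estimates $\hat X^t$ are a function of
$(\bJ,X^{t-1})$. As noted in \cite{Sim}, this gives
$H(X_t|X^{t-1},\bJ)\le H(X_t|X^{t-1},\hat X^t)$, and so
$I(Q)\ge I(\hat X^L\to X^L)$.

Conversely, given $p$, draw $\bJ$ from the root outwards. Label the
node $x^{t-1}$ according to $p(\hat x_t|\hat x^{t-1},x^{t-1})$, where
$\hat x^{t-1}$ are the labels of its ancestors. Then draw $\bX$ from
$Q(\bx|\bj)=\prod_tp(x_t|x^{t-1},\hat x^t)$, where $\hat{\bx}$ are the
labels of $\bj$ along $\bx$. Conditional distributions given null
events are chosen arbitrarily. The two families of factors multiply to
$p(\bx,\hat{\bx})$, so $(\bX,\hat{\bX})$ has distribution $p$.
Averaging $-\log Q(\bX|\bJ)$ gives
$H(\bX|\bJ)=\sum_tH(X_t|X^{t-1},\hat X^t)$, that is,
$I(Q)=I(\hat X^L\to X^L)$.
\end{IEEEproof}

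\section{Concluding Remarks}

For finite alphabets, the coding theorem with iBM reduces to the two
estimates (\ref{eq:cover}) and (\ref{eq:jensen}), each of which
compares a product of likelihood ratios with the number of messages.
The converse uses causality only through (\ref{eq:past}). It therefore
does not cover decoders whose estimates may depend on the side
information of later blocks, as in the Wyner--Ziv problem.

\appendices

\section{Proof of the Converse of Proposition \ref{prop:main}}
\label{app:conv}

Given any code, set
\[
Q(\bx,\bj)=\frac1m\sum_{k=1}^m\Pr[\bX_k=\bx,\ \bJ_k=\bj].
\]
Then $Q\in\mathcal Q$, and $E_Q[c]=\Delta$ by (\ref{eq:Delta}). With
$r$ the likelihood ratio of this $Q$, define for each $w\in[1,M]$
\[
S_w=\prod_{k=1}^m r(\bX_k,\bJ_k(w))\ge0.
\]
By (\ref{eq:past}), conditioning on $Z^{k-1}$ fixes $\bJ_k(w)$ and the
first $k-1$ factors, while $\bX_k$ still has distribution $P$. By
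(\ref{eq:r}), the $k$th factor thus has conditional mean one.
Averaging out $Z_m,\dots,Z_1$ in turn gives $E[S_w]=1$. Hence
\begin{equation}
m\,I(Q)\overset{(a)}{=}E[\log S_W]
\overset{(b)}{\le}\log E\Big[\sum_{w=1}^MS_w\Big]=\log M.
\label{eq:jensen}
\end{equation}
Here (a) is $I(Q)=E_Q[\log r]$ written out with the definition of $Q$;
the logarithms are finite because $(\bX_k,\bJ_k)$ lies in the support
of $Q$ almost surely. Step (b) is $S_W\le\sum_wS_w$ followed by
Jensen's inequality.

Since $\log M\le mLR$, an achievable triple $(R,D,\Gamma)$ yields, for
every $\epsilon>0$, a distribution $Q\in\mathcal Q$ with $I(Q)\le LR$
and $E_Q[c]\le(D,\Gamma)+\epsilon$. By compactness and continuity, a
limit point of these distributions as $\epsilon\to0$ satisfies
$I(Q)\le LR$ and $E_Q[c]\le(D,\Gamma)$. So $R$ is at least the
right-hand side of (\ref{eq:main}). \hfill\IEEEQED

\end{document}
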